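\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}

\title{Perfectly Secure Message Transmission at Constant Rate\\ over Quantum Channels}
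\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Perfectly Secure Message Transmission (PSMT), Alice and Bob are linked by $n=2t+1$ two-way channels, a fixed but unknown set of $t$ of which belong to an unbounded adversary. Alice must convey a secret to Bob with no possibility of error and no leakage. Over classical channels an $\ell$-bit secret costs at least $n\ell$ transmitted bits, however many rounds are used.

We ask what happens when the channels carry qubits, and find that the factor $n$ disappears. For every fixed $\varepsilon>0$ we give a polynomial-time protocol with a constant number of rounds that conveys $\ell$ classical bits using $(10+\varepsilon)\ell+O(n^2\log n)$ qubits, or $\ell$ qubits using $(12+\varepsilon)\ell+O(n^2\log n)$ qubits. Privacy and reliability are perfect, the costs hold in the worst case, and no key or entanglement is shared beforehand. The main tool is an exact test for entangled pairs, which relies on a second channel only in those branches of a superposition where the first one is known to be corrupt. We also adapt the syndrome-based protocol of Spini and Z\'emor to send one qubit in two rounds at cost $O(n^2\log n)$, and we show that with at most three rounds a quantum secret still requires rate $n$.
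\end{abstract}

\noindent\textbf{Keywords}: Perfectly Secure Message Transmission, Zero-Error Quantum Communication


\section{Introduction}\label{sec:intro}

Perfectly Secure Message Transmission (PSMT) goes back to Dolev, Dwork, Waarts and Yung~\cite{DDWY}. A sender Alice and a receiver Bob, who share no key, are linked by $n$ parallel channels. An adversary Eve, with unlimited computing power, owns $t$ of them and does what she likes with their contents. Alice holds a secret. A protocol is \emph{reliable} if Bob always obtains this secret, and \emph{private} if Eve learns nothing at all about it.

With interaction, PSMT is possible exactly when $n\geq 2t+1$~\cite{DDWY}, and most of the effort has gone into the extreme case $n=2t+1$. Protocols are compared through two quantities:
\begin{align*}
\text{Communication complexity} &:= \text{total traffic needed for a one-bit secret},\\
\text{Transmission rate} &:= \frac{\text{total traffic}}{\text{length of the secret}}.
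\end{align*}

For $n=2t+1$ the rate cannot be less than $n$, whatever the number of rounds~\cite{SNR,FFGV} (we recall the argument in Remark~\ref{rmk:classical}). Rate $O(n)$ was reached in two rounds by Agarwal, Cramer and de Haan~\cite{ACH}, and in polynomial time by Kurosawa and Suzuki~\cite{KS}, who introduced the notion of a pseudo-basis. Spini and Z\'emor~\cite{SZ} recast this notion in terms of syndromes and obtained rate $5n+o(n)$ together with communication complexity $O(n^2\log n)$. Resch and Yuan~\cite{RY} then lowered the rate to $2n+o(n)$ for long secrets. Constant rate is available when Eve is weaker, namely when $n\geq(2+\varepsilon)t$~\cite{FFGV}.

In the protocol of~\cite{SZ}, Alice takes all her decisions from the syndromes of the words she receives. Now a syndrome is precisely what can be measured on a quantum codeword without harming its content. This suggests a question that, to our knowledge, has not been considered: \emph{what does PSMT cost when the $n=2t+1$ channels are quantum?} We count traffic in qubits, a classical bit counting as one qubit. Eve chooses her channels before the protocol starts, and the other channels and the parties' operations are noiseless.

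Some neighbouring facts are known. In one round, a quantum secret can be sent perfectly only if $n\geq 4t+1$~\cite{KL}. Cr\'epeau, Gottesman and Smith~\cite{CGS} showed that $n=2t+1$ is enough if a small error is tolerated. The closest work is that of Ambainis and Gottesman~\cite{AG} on zero-error entanglement purification with two-way classical communication. Their Theorem~2 removes any set $\mathcal E$ of Pauli errors at the price of $\log_2|\mathcal E|+2$ entangled pairs. If $a$ pairs are sent over each of our channels, it guarantees $a-O(n)$ perfect pairs out of $na$. Combined with teleportation, this shows that a quantum secret can be sent perfectly when $n=2t+1$. The resulting rate is again at least $n$, the number of rounds is unbounded, and no efficient implementation is given.

Our main contribution is that the factor $n$ can be removed. For every fixed $\varepsilon>0$ we construct a polynomial-time protocol with at most $24$ rounds that transmits $\ell$ qubits, with perfect privacy and reliability, at a worst-case cost of
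\[
(12+\varepsilon)\,\ell+O(n^2\log n)
\]
qubits (Theorem~\ref{thm:main}). For a classical secret, $12$ can be replaced by $10$. Quantum channels therefore beat every classical protocol by a factor of order $n$ on the original PSMT task. For the $O(n^2\log n)$ traffic that conveys $n\log n$ secret bits in~\cite{SZ}, we convey $n^2\log n$.

Along the way we give a two-round protocol that sends one qubit at cost $O(n^2\log n)$, which extends the communication complexity of~\cite{SZ} to quantum secrets. We also show that constant rate needs more interaction than this: the rate is at least $n$ for quantum secrets in three rounds, and at least $n/2$ for classical secrets in two.

Finally, we consider an adversary who owns all channels but one, the parties having in addition a thin channel that is known to be safe. For fixed $n$, it suffices that this channel carries $O(\log\ell)$ qubits, whereas classically it must carry $\ell$ bits.


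\section{Protocol Overview}\label{sec:overview}

All our protocols produce perfectly entangled pairs, which we call \emph{clean}. The secret is touched only at the end, when it is teleported or one-time padded.

Bob starts by sending halves of clean pairs over the channels. What Eve does to them is described by two error vectors, one for shifts and one for phases, and both are supported on her channels. The parties can measure the Reed--Solomon syndromes of these vectors. As in~\cite{SZ}, a linear relation between syndromes is also a relation between errors, and this allows the errors to be removed. From $N$ blocks of pairs, $\tau$ of which are damaged, one recovers about $N-2\tau$ clean blocks. With one block per channel this is a single block out of $n$, so the rate is linear in $n$. We use this expensive method only to set up a \emph{trusted channel} for short quantum messages.

To do better we must reduce the proportion of damaged blocks. It is easy to test a block approximately. The parties pick a short seed $z$ and, through the trusted channel, compute a fingerprint of the block's error. A non-zero fingerprint proves that the channel which carried the block is corrupt. But for a few seeds a damaged block has fingerprint zero, and perfect security does not allow us to ignore them.

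We eliminate this event by interference. Give the block a second channel, its \emph{helper}, and suppose that the carrier and the helper are not both corrupt. Run the fingerprint test on a superposition of all seeds. In a branch where the fingerprint is non-zero, the carrier is corrupt, \emph{so the helper is honest}. In that branch Bob can safely lend his whole half of the block to Alice through the helper. Alice then sees the entire error, and can list all the seeds that detect it. She flips the sign of the branch if $z$ is early enough in this list, the cut-off being chosen so that exactly half of all seeds are flipped. In a branch where the fingerprint is zero, Bob sends a dummy register instead. Everything but the sign is then undone.

If the block is clean, no sign is flipped and the helper only ever sees the dummy, so it does not matter whether the helper is honest. If the block has a non-zero error, exactly half of the signs are flipped. The Deutsch--Jozsa measurement~\cite{DJ} tells these two cases apart with certainty.

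A damaged block can thus survive only if its carrier and its helper both belong to Eve. When carriers and helpers are matched along an expander graph, this concerns about a quarter of the blocks instead of a half. The pseudo-basis method then recovers about $N/2$ clean blocks, and the rate is constant.

\smallskip

Several of the ingredients have a history. Distilling pairs by comparing syndromes is due to Bennett et al.~\cite{BDSW}, and approximate tests with a short seed to Barnum et al.~\cite{BCGST}. Buhrman, Cleve and Wigderson~\cite{BCW} ran the Deutsch--Jozsa algorithm between two parties whose inputs are promised to be equal or to differ in half of their positions. Making a quantum procedure exact by adjusting a probability to a known value is an idea found in~\cite{BH,MZ}. Grouping channels into small committees goes back to Bracha~\cite{Bracha} and was used for PSMT in~\cite{FFGV}. The new step is to enforce the Deutsch--Jozsa promise against an arbitrary attack, through a channel that can be trusted only in the branches where the attack has been noticed.

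\smallskip

Section~\ref{sec:setting} sets up the model and the coding tools, and Section~\ref{sec:first} gives the two-round protocol. Section~\ref{sec:improvements} develops the components of the constant-rate protocol, which is assembled in Section~\ref{sec:improved}. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:single} treats a single honest channel, and Section~\ref{sec:conclusion} concludes.


\section{Setting and Techniques}\label{sec:setting}

\subsection{Quantum Channels for Communication}\label{sec:model}

Except in Section~\ref{sec:single}, we have $n=2t+1$ with $t\geq1$. Alice and Bob share nothing at the start. In each round, one of them sends a quantum register over each channel. The sizes of these registers are fixed in advance, so a message of variable length is padded to its worst-case length. Eve chooses a set $T$ of at most $t$ channels beforehand. In each round she applies an arbitrary quantum operation to her memory and the registers travelling on $T$. The remaining channels are \emph{honest}: they deliver their registers untouched and unobserved.

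Classical symbols are sent as basis states and measured on arrival. To \emph{broadcast} a symbol is to send it on all $n$ channels, so that the recipient recovers it by majority.

\begin{definition}[Perfect Transmission]
A protocol \emph{perfectly transmits $\ell$ bits} if, for every strategy of Eve, Bob outputs Alice's $\ell$-bit secret with probability $1$ and Eve's final state does not depend on the secret. It \emph{perfectly transmits $\ell$ qubits} if, for every strategy of Eve, the resulting quantum channel from Alice's $\ell$-qubit input to Bob's output is the identity.
\end{definition}

\begin{remark}\label{rmk:privacy}
For qubits, privacy is automatic. Every isometric extension of the identity channel has the form $\ket\psi\mapsto\ket\psi\ket\eta$ with $\ket\eta$ fixed, and Eve's memory is part of the second factor. In particular, a protocol that perfectly transmits $\ell$ qubits also perfectly transmits $\ell$ bits.
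\end{remark}

\subsection{Entangled Pairs and Their Errors}\label{sec:pairs}

Let $q=2^m$ and let $\tr:\F_q\to\F_2$ be the trace. A \emph{qudit} is a group of $m$ qubits, with standard basis $\{\ket x: x\in\F_q\}$. The Fourier transform
\[
F\ket x=q^{-1/2}\sum_{y\in\F_q}(-1)^{\tr(xy)}\ket y
\]
is its own inverse, and consists of $m$ Hadamard gates and an invertible $\F_2$-linear map. The states $F\ket x$ form the \emph{Fourier basis}. A \emph{pair} consists of one qudit for Alice and one for Bob. The following states of $r$ pairs form an orthonormal basis:
\[
\beta(\bu,\bv):=q^{-r/2}\sum_{\bx\in\F_q^r}(-1)^{\tr(\bv\cdot\bx)}\,\ket{\bx+\bu}_A\ket{\bx}_B,
\qquad \bu,\bv\in\F_q^r .
\]
Note that $\beta(\bu,\bv)$ is the tensor product of the states $\beta(u_i,v_i)$. We call $(\bu,\bv)$ the \emph{error}, and we say that the pairs are \emph{clean} if their state is $\beta(\zero,\zero)$. Since this state is pure, clean pairs are independent of everything else. The next rules are standard.

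\begin{lemma}\label{lemma:rules}
Consider $r$ pairs in the state $\beta(\bu,\bv)$. Up to global signs, the following hold.
\begin{itemize}
\item[(i)] If both parties apply $F$ to all their qudits, the error becomes $(\bv,\bu)$.
\item[(ii)] If both apply $\ket\bx\mapsto\ket{\bM\bx}$ for an invertible matrix $\bM$, the error becomes $(\bM\bu,\bM^{-\top}\bv)$.
\item[(iii)] If both measure pair $i$, their outcomes add up to $u_i$ when they use the standard basis, and to $v_i$ when they use the Fourier basis.
\item[(iv)] If Alice knows $(\bu,\bv)$, she can make the pairs clean on her own.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), the amplitude of $\ket\ba\ket\bb$ after the transforms is proportional to $\sum_\bx(-1)^{\tr(\ba\cdot\bu+(\ba+\bb+\bv)\cdot\bx)}$. It vanishes unless $\ba=\bb+\bv$, and its sign is then $(-1)^{\tr(\bu\cdot\bv)}(-1)^{\tr(\bu\cdot\bb)}$. For (ii), use $\bv\cdot\bx=(\bM^{-\top}\bv)\cdot(\bM\bx)$. Item (iii) follows from the definition and (i). For (iv), Alice applies $\ket{\bx+\bu}\mapsto(-1)^{\tr(\bv\cdot\bx)}\ket\bx$.
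\end{proof}

We also use teleportation~\cite{teleport}. One clean pair and two reliably delivered symbols of $\F_q$ move one qudit exactly, in either direction. The two symbols are uniformly distributed and independent of everything else, so Eve may read them.

\subsection{Syndromes and Pseudo-Bases}\label{sec:syndromes}

We arrange pairs in an array with $r$ rows and $N$ columns. A column is called a \emph{block}, and the error of row $i$ is written $(\bu^{(i)},\bv^{(i)})\in\F_q^N\times\F_q^N$. We say that the array \emph{has at most $\tau$ damaged blocks} if some $N-\tau$ of its blocks are clean. The others may be in any state, possibly entangled with Eve.

Suppose that $2\tau<N\leq q$. Fix distinct $\alpha_1,\dots,\alpha_N\in\F_q$ and let $\bM=(\alpha_j^{\,i-1})_{i,j}$ be their Vandermonde matrix. Let $\bH$ consist of the first $\tau$ rows of $\bM$, and $\bH'$ of the last $\tau$ rows of $\bM^{-\top}$. Let $\bP$ and $\bP'$ consist of the middle $N-2\tau$ rows of $\bM$ and $\bM^{-\top}$ respectively.

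\begin{definition}[Syndrome Extraction]
In every row, each party applies $\ket\bx\mapsto\ket{\bM\bx}$, then measures the first $\tau$ qudits in the standard basis and the last $\tau$ in the Fourier basis. Adding Alice's and Bob's outcomes in row $i$ gives two vectors $\sigma_i,\sigma_i'\in\F_q^\tau$, one for each basis, called the \emph{syndromes}. The $N-2\tau$ unmeasured pairs are the \emph{residual pairs} of the row.
\end{definition}

This is the syndrome measurement of a quantum polynomial code~\cite{AB,CGL}. The next lemma applies the key observation of~\cite[Lemma~2]{SZ} to both kinds of error.

\begin{lemma}\label{lemma:relations}
Let the array be in a basis state whose errors $\bu^{(i)},\bv^{(i)}$ all vanish outside a common set of $\tau$ columns. Then the residual pairs of row $i$ have error $(\bP\bu^{(i)},\bP'\bv^{(i)})$, and for all $\lambda_1,\dots,\lambda_r\in\F_q$,
\[
\sum_i\lambda_i\sigma_i=\zero\ \Longrightarrow\ \sum_i\lambda_i\bu^{(i)}=\zero,
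\qquad\quad
\sum_i\lambda_i\sigma_i'=\zero\ \Longrightarrow\ \sum_i\lambda_i\bv^{(i)}=\zero .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lemma:rules} gives the residual errors, as well as $\sigma_i=\bH\bu^{(i)}$ and $\sigma'_i=\bH'\bv^{(i)}$. Any linear combination of the errors has weight at most $\tau$. It is therefore enough to check that neither $\bH$ nor $\bH'$ annihilates a non-zero vector of weight at most $\tau$.

Any $\tau$ columns of $\bH$ form an invertible Vandermonde matrix. As for $\bH'$, the vector $\bM^{-\top}\bv$ lists the coefficients of the polynomial of degree less than $N$ that takes the value $v_j$ at $\alpha_j$. If $\bH'\bv=\zero$, this polynomial has degree less than $N-\tau$, so $\bv$ is zero or has weight greater than $\tau$.
\end{proof}

Following~\cite{KS,SZ}, a \emph{pseudo-basis} of a family of words, or of rows, is a subfamily whose syndromes form a basis of the span of all the syndromes. For either kind of syndrome above it has at most $\tau$ elements.

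\begin{remark}\label{rmk:linear}
Suppose that a procedure, made of local operations and reliable classical messages, always outputs clean pairs when it starts from a basis state as in Lemma~\ref{lemma:relations}. Then it does so on every array with at most $\tau$ damaged blocks. Indeed, a purification of such an array is a sum of these basis states, each tensored with a vector of the environment. For each sequence of measurement outcomes the procedure is a linear map. It sends every term of the sum into the subspace where the output pairs are clean, and hence the sum as well.
\end{remark}


\section{A First Protocol}\label{sec:first}

We begin with a two-round protocol modelled on~\cite[Protocol~1]{SZ}. Alice cannot hand quantum words back to Bob by broadcast. Instead she uses the syndromes to find a combination of rows in which both errors cancel.

\begin{framed}
\begin{protocol}\label{prot:first}
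The secret consists of $\ell$ qubits, padded to one qudit with $m=\max(\ell,\lceil\log_2 n\rceil)$. We take $r=N=n$ and $\tau=t$, so each row has one residual pair.
\begin{itemize}
\item[I.] For each of the $n$ rows, Bob lines up $t$ qudits in state $\ket0$, one half of a clean pair, and $t$ qudits in state $F\ket0$. He applies $\ket\bx\mapsto\ket{\bM^{-1}\bx}$ to them and sends the $j$-th qudit over channel $j$. He keeps the other half of the pair as his residual qudit.
\item[II.] Alice performs her side of syndrome extraction, with outcomes $\sigma_i,\sigma_i'$.
\begin{itemize}
\item[(i)] She finds $\ba,\bb\in\F_q^n$ with $\sum_i a_i\sigma_i=\zero$, $\sum_i b_i\sigma_i'=\zero$ and $\ba\cdot\bb=1$. Let $\bG$ be the matrix whose first row is $\ba$ and whose other rows are a basis of $\bb^\perp$, chosen by a fixed rule.
\item[(ii)] She applies $\ket\bx\mapsto\ket{\bG\bx}$ to her $n$ residual qudits and teleports the secret using the first of them. She broadcasts $\ba$, $\bb$ and the two teleportation symbols.
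\end{itemize}
\item[III.] Bob applies $\ket\bx\mapsto\ket{\bG\bx}$ to his $n$ residual qudits and completes the teleportation on the first.
\end{itemize}
\end{protocol}
\end{framed}

\begin{prop}\label{prop:first}
Protocol~\ref{prot:first} perfectly transmits $\ell$ qubits in two rounds and in polynomial time.
\end{prop}

\begin{proof}
The first two conditions of step II-(i) define two subspaces of $\F_q^n$, each of dimension at least $t+1$. Since $2t+2>n$, they are not orthogonal to each other, so $\ba$ and $\bb$ exist. The matrix $\bG$ is invertible because $\ba\notin\bb^\perp$. Moreover $\bG\bb$ is the first unit vector, so the first row of $\bG^{-\top}$ is $\bb$. All computations are linear algebra over $\F_q$.

\begin{itemize}
\item \emph{Reliability:} imagine that Bob had sent the halves of a clean $n\times n$ array, one block per channel, and had then performed his side of syndrome extraction. His measurements commute with Eve's operation. With positive probability all his outcomes are zero, and conditioned on this event the state is exactly that of the real protocol. The syndromes are then just Alice's outcomes. It thus suffices to show that, in the imagined experiment, the first pair is always clean after both parties apply $\bG$.

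The imagined array has at most $t$ damaged blocks. By Remark~\ref{rmk:linear} we may suppose that it is in a basis state. By Lemmas~\ref{lemma:rules} and~\ref{lemma:relations}, the first pair has error
\[
\Big(\bP\sum_i a_i\bu^{(i)},\ \bP'\sum_i b_i\bv^{(i)}\Big)=(0,0).
\]
Eve cannot alter a broadcast, so the teleportation is exact.
\item \emph{Privacy:} this follows from Remark~\ref{rmk:privacy}.\qedhere
\end{itemize}
\end{proof}

\noindent
\emph{Communication complexity:} step I transmits $n^2$ qudits and step II transmits $n(2n+2)$ symbols. For $\ell=1$ the total is $O(n^2\log n)$ qubits.

\medskip
\noindent
\emph{Transmission rate:} for $\ell\geq\log_2 n$ it equals $3n^2+2n$.

\medskip

There are three sources of waste. Every classical symbol is repeated $n$ times, only one row out of $n$ is used, and only one pair survives in each row. We deal with them in this order.


\section{Improvements to the Protocol}\label{sec:improvements}

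From now on $q>n$. Until the end of Section~\ref{sec:improved}, costs are counted in qudits unless stated otherwise, a symbol of $\F_q$ counting as one qudit.

\subsection{Public Messages at Constant Rate}\label{sec:public}

It is known that a long message which need not be private can be sent at constant rate in a constant number of rounds~\cite{PCSR}. We obtain the version we need from the following result.

\begin{lemma}[{\cite[Section~5.3]{SZ}}]\label{lemma:SZ}
Suppose that one party sends at most $q^2$ words of an $[n,t+1,t+1]_q$ Reed--Solomon code, the $j$-th symbol of each word travelling on channel $j$. Then the other party can reliably return a pseudo-basis of the received words, together with their indices, in one round, in polynomial time and at cost $O(n^2)$.
\end{lemma}

The bound $q^2$ only serves to make an index fit in two symbols.

\begin{lemma}\label{lemma:publish}
Either party can reliably send $p\leq q^2$ symbols in three rounds at cost $2p+O(n^2)$.
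\end{lemma}

\begin{proof}
The sender encodes the message into $\lceil p/(t+1)\rceil$ codewords and sends them, at cost at most $2p+n$. The recipient returns a pseudo-basis by Lemma~\ref{lemma:SZ}. The sender compares these words with the originals and broadcasts the set of channels on which some difference occurs. This set is contained in $T$.

The syndrome map is injective on vectors supported in $T$, so the error on any received word is a linear combination of the errors on the pseudo-basis. Hence all symbols received outside the announced set are correct. There are at least $t+1$ of them in each word, and they determine it.
\end{proof}

We say that such a message is \emph{published}. Everything Eve sees during this exchange is determined by the message and her own actions.

\subsection{Distillation with a Pseudo-Basis}\label{sec:distill}

With a little more interaction, only the rows of two pseudo-bases have to be given up.

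\begin{framed}
\begin{protocol}\label{prot:distill}
The parties hold an $r\times N$ array with at most $\tau$ damaged blocks, where $2\tau<N\leq q$ and $2\tau<r\leq q$.
\begin{itemize}
\item[1.] They perform syndrome extraction, and Bob publishes his outcomes.
\item[2.] Alice computes a pseudo-basis $I$ of all the rows for the syndromes $\sigma_i$. She then computes a pseudo-basis $J$ of the rows outside $I$ for the syndromes $\sigma'_i$. She broadcasts the index sets $I$ and $J$.
\item[3.] Both measure the residual pairs of the rows in $I$ in the standard basis, and those of the rows in $J$ in the Fourier basis. Bob publishes his outcomes.
\item[4.] Alice deduces the errors on the residual pairs of all other rows and removes them. These pairs are the output.
\end{itemize}
\end{protocol}
\end{framed}

\begin{prop}\label{prop:distill}
Protocol~\ref{prot:distill} always outputs at least $(r-2\tau)(N-2\tau)$ clean pairs. It takes seven rounds and costs $4\tau r+O(N^2+n^2)$.
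\end{prop}

\begin{proof}
By Remark~\ref{rmk:linear} we may start from a basis state. In step 3, Alice learns $\bP\bu^{(j)}$ for $j\in I$ and $\bP'\bv^{(j)}$ for $j\in J$. For a row $i\notin I\cup J$ she writes $\sigma_i=\sum_{j\in I}\lambda_j\sigma_j$ and $\sigma_i'=\sum_{j\in J}\mu_j\sigma_j'$. By Lemma~\ref{lemma:relations}, the residual error of this row is
\[
\Big(\sum_{j\in I}\lambda_j\bP\bu^{(j)},\ \sum_{j\in J}\mu_j\bP'\bv^{(j)}\Big),
\]
which she knows and can remove. The yield follows from $|I|,|J|\leq\tau$. Step 1 publishes $2\tau r$ symbols, step 2 broadcasts $O(N)$ symbols and step 3 publishes at most $N^2$ symbols. Lemma~\ref{lemma:publish} then gives the cost and the number of rounds.
\end{proof}

\begin{lemma}[Trusted Channel]\label{lemma:trusted}
Let $1\leq s\leq q-2t$. After eight rounds of preparation, the parties can exchange a total of $s$ qudits as if over a channel known to be honest. Each batch may go in either direction and takes one round. The overall cost is $O(ns+n^2)$.
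\end{lemma}

\begin{proof}
Bob sends the halves of a clean block of $s+2t$ pairs over each channel. Protocol~\ref{prot:distill} with $N=n$ and $\tau=t$ gives $s$ clean pairs. Qudits are then teleported, with the two symbols sent by broadcast. These symbols are uniform and independent of everything else, so Eve could have generated them herself.
\end{proof}

\subsection{An Exact Test for a Block}\label{sec:test}

We come to the main new tool. Consider one block of $r\leq q/2$ pairs, with halves $A$ and $B$. For $\bx\in\F_q^r$ and a \emph{seed} $z\in\F_q$, write $\bx(z):=\sum_{i}x_iz^{i-1}$. The \emph{fingerprint} of an error $(\bu,\bv)$ at $z$ is $(\bu(z),\bv(z))$.

Fingerprints are computed in a \emph{control register} of three qudits, with basis $\ket{z,f,f'}$. Let $S_A$ be the unitary that adds $\bx(z)$ to $f$ when $A$ is in the state $\ket\bx$. Let $S'_A$ be the unitary that adds $\bx(z)$ to $f'$ when $A$ is in the state $F^{\otimes r}\ket\bx$. Put $U_A:=S_A'S_A$, and define $S_B$, $S_B'$ and $U_B$ in the same way.

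\begin{lemma}\label{lemma:fingerprint}
For every seed $z$ and every error $(\bu,\bv)$,
\[
U_BU_A\ \ket{z,0,0}\,\beta(\bu,\bv)=\ket{z,\bu(z),\bv(z)}\,\beta(\bu,\bv).
\]
\end{lemma}

\begin{proof}
The operators $S_B$ and $S'_A$ have only the seed qudit in common, and both use it as a control. They therefore commute, and $U_BU_A=(S'_BS'_A)(S_BS_A)$. On every term $\ket{\bx+\bu}\ket\bx$ of $\beta(\bu,\bv)$, the operator $S_BS_A$ adds to $f$ the same value $(\bx+\bu)(z)+\bx(z)=\bu(z)$, so the block is unchanged. By Lemma~\ref{lemma:rules}(i), the operator $S'_BS'_A$ likewise adds $\bv(z)$ to $f'$.
\end{proof}

A non-zero error has fingerprint $(0,0)$ at no more than $r-1<q/2$ seeds. We may therefore fix an ordering of $\F_q$ and define
\[
Z(\bu,\bv):=
\begin{cases}
\text{the first $q/2$ seeds $z$ with $(\bu(z),\bv(z))\neq(0,0)$} & \text{if }(\bu,\bv)\neq(\zero,\zero),\\
\emptyset & \text{otherwise.}
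\end{cases}
\]
Deciding whether $z\in Z(\bu,\bv)$ may require the whole error. But when the fingerprint at $z$ is zero, the answer is known to be negative.

\begin{framed}
\begin{protocol}\label{prot:test}
The parties hold a block $(A,B)$, and one of the channels has been designated as its \emph{helper}. Bob has a further register $D$ of $r$ qudits in state $\ket\zero$. The control register always travels on the trusted channel, and $D$ always travels on the helper. All conditional operations are controlled unitaries, and the control register is not measured before step 5.
\begin{itemize}
\item[1.] Alice prepares $q^{-1/2}\sum_z\ket{z,0,0}$, applies $U_A$ and sends the control register.
\item[2.] Bob applies $U_B$. Conditioned on $(f,f')\neq(0,0)$, he swaps $B$ and $D$. He sends the control register and $D$.
\item[3.] Conditioned on $(f,f')\neq(0,0)$ and on the seed $z$, Alice applies to $(A,D)$ the unitary that multiplies $\beta(\bu,\bv)$ by $-1$ if $z\in Z(\bu,\bv)$, and by $1$ otherwise. She returns the control register and $D$.
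\item[4.] Bob repeats the conditional swap, applies $U_B^{-1}$ and sends the control register.
\item[5.] Alice applies $U_A^{-1}$ and measures the seed in the Fourier basis. She \emph{accepts} the block if the outcome is $0$, and \emph{rejects} it otherwise.
\end{itemize}
\end{protocol}
\end{framed}

\begin{prop}\label{prop:test}
Protocol~\ref{prot:test} has the following properties, even when other blocks are tested at the same time.
\begin{itemize}
\item[(a)] A clean block is always accepted and stays clean, whether or not its helper is honest.
\item[(b)] If the helper is honest, an accepted block is clean at the end of the test, whatever its initial state.
\end{itemize}
\end{prop}

\begin{proof}
(a) By Lemma~\ref{lemma:fingerprint}, once $U_B$ has been applied the control register and the block are in the pure state
\[
q^{-1/2}\sum_z\ket{z,0,0}\,\beta(\zero,\zero).
\]
Eve has access to neither. The only operations that couple them to $D$ are the two swaps and the unitary of step 3. These are all conditioned on $(f,f')\neq(0,0)$, so they act as the identity whatever Eve has put into $D$. After $U_B^{-1}$ and $U_A^{-1}$, the block is thus clean and the seed is in the state $F\ket0$. Alice accepts.

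(b) Now Eve has access to none of the registers of this test. Suppose first that the block is in a state $\beta(\bu,\bv)$, and consider the branch of a seed $z$.
\begin{itemize}
\item If the fingerprint at $z$ is zero, no conditional operation is applied. In this case $z\notin Z(\bu,\bv)$.
\item Otherwise the first swap puts $(A,D)$ in the state $\beta(\bu,\bv)$ and $B$ in the state $\ket\zero$. Step 3 contributes a sign $-1$ exactly when $z\in Z(\bu,\bv)$, and the second swap restores $B$ and $D$.
\end{itemize}
In both cases $U_A^{-1}U_B^{-1}$ then erases the fingerprint. Just before the measurement, the state is therefore
\[
\Big(q^{-1/2}\sum_z(-1)^{[z\in Z(\bu,\bv)]}\ket{z,0,0}\Big)\ \beta(\bu,\bv)\ \ket\zero_D .
\]
The amplitude of the Fourier outcome $0$ is
\[
\frac1q\sum_z(-1)^{[z\in Z(\bu,\bv)]}=1-\frac{2\,|Z(\bu,\bv)|}{q},
\]
which equals $1$ for the zero error and $0$ for every other error. By linearity, acceptance acts on the block as the orthogonal projection onto $\beta(\zero,\zero)$, also when the block is entangled with other systems. Eve's operations and the other tests act on other registers, so they commute with this projection.
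\end{proof}

\begin{remark}\label{rmk:testcost}
The test takes four rounds. It sends $12$ qudits on the trusted channel and $2r$ on the helper. To carry out step 3, Alice adds $D$ into $A$ and applies $F^{\otimes r}$ to $D$, which maps $\beta(\bu,\bv)$ to $\ket\bu\ket\bv$. She reversibly evaluates the fingerprint at all $q$ seeds, applies the sign and undoes the computation. The whole test is thus implemented exactly by $\mathrm{poly}(q)$ Hadamard, NOT and Toffoli gates.
\end{remark}


\section{The Improved Protocol}\label{sec:improved}

It remains to assign the helpers. Fix $0<\delta\leq1/4$; in this section, implied constants may depend on $\delta$. There is a constant $d$ such that, for every $n$, one can construct in polynomial time a $d$-regular multigraph on $n$ vertices, loops allowed, whose non-trivial eigenvalues are at most $\delta d$ in absolute value. (Take constant-degree expanders of every size as in~\cite[Section~2]{Dinur}, add loops, and pass to a fixed power.) We identify the vertices with the channels and regard the graph as a collection of $dn$ arcs, with $d$ leaving each vertex. By the expander mixing lemma~\cite{HLW}, the number of arcs from a set $X$ to a set $Y$ is at most
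\begin{equation}\label{eq:mixing}
\frac{d\,|X|\,|Y|}{n}+\delta d\sqrt{|X|\,|Y|}.
\end{equation}

\begin{framed}
\begin{protocol}\label{prot:main}
The secret consists of $\ell$ qubits or $\ell$ bits. Let $N=dn$, let $q=2^m$ be the least power of two that is at least $13N+8\ell$, and put
\[
k=\left\lceil\frac{\ell}{m}\right\rceil,\qquad r=N+\left\lceil\frac{2k}{(1-2\delta)N}\right\rceil .
\]
\begin{itemize}
\item[I.] The parties set up a trusted channel for $12N$ qudits, as in Lemma~\ref{lemma:trusted}.
\item[II.] For each arc $(i,j)$, Bob prepares a clean block of $r$ pairs and sends Alice's half over channel $i$. We call $i$ the \emph{carrier} of this block, and we take $j$ as its helper.
\item[III.] All $N$ blocks are tested in parallel with Protocol~\ref{prot:test}. Alice broadcasts the set $W$ of carriers of rejected blocks. Let $w=|W|$.
\item[IV.] The parties discard every block whose carrier is in $W$. They run Protocol~\ref{prot:distill} on the remaining $N'=d(n-w)$ blocks, with
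\[
\tau=\left\lfloor \frac{d(t-w)}2+\delta dt\right\rfloor .
\]
\item[V.] For a quantum secret, Alice teleports it using $k$ of the output pairs and publishes the $2k$ symbols. For a classical secret, both parties measure $k$ output pairs in the standard basis, and Alice publishes the secret one-time padded with her outcomes.
\end{itemize}
\end{protocol}
\end{framed}

\begin{prop}\label{prop:main}
Protocol~\ref{prot:main} transmits the secret perfectly.
\end{prop}

\begin{proof}
We have $12N+2t\leq q$ and $r\leq N+4\ell\leq q/2$, so Lemma~\ref{lemma:trusted} and Proposition~\ref{prop:test} apply.

\begin{itemize}
\item \emph{Reliability:} condition on any outcome of the tests. A block with an honest carrier is clean after step II. By Proposition~\ref{prop:test}(a) it is accepted and stays clean. In particular $W\subseteq T$.

Every block kept in step IV has been accepted, so by Proposition~\ref{prop:test}(b) it is clean if its helper is honest. A kept block can therefore be damaged only if its arc goes from $T\setminus W$ to $T$. By~\eqref{eq:mixing}, the number of such arcs is at most
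\[
\frac{d(t-w)t}{n}+\delta dt\ \leq\ \frac{d(t-w)}2+\delta dt .
\]
Hence the kept array has at most $\tau$ damaged blocks. Furthermore,
\[
N'-2\tau\ \geq\ d(n-w)-d(t-w)-2\delta dt\ =\ d(t+1)-2\delta dt\ \geq\ \frac{(1-2\delta)N}2 .
\]
Thus $2\tau<N'\leq N<r$, and Proposition~\ref{prop:distill} yields at least
\[
(r-N)\,\frac{(1-2\delta)N}{2}\ \geq\ k
\]
clean pairs. The message of step V arrives intact by Lemma~\ref{lemma:publish}, so Bob recovers the secret exactly.

\item \emph{Privacy:} the secret is not used before step V, and at that point the $k$ clean pairs are independent of all that Eve holds. For either kind of secret, the published message is uniform and independent of the secret and of Eve's memory.\qedhere
\end{itemize}
\end{proof}

We now add up the worst-case costs, in qudits.
\begin{itemize}
\item Step I takes $8$ rounds and costs $O(n^2)$, including all later use of the trusted channel.
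\item Step II takes $1$ round and costs $Nr$.
\item Step III takes $5$ rounds and costs $2Nr+O(n^2)$, by Remark~\ref{rmk:testcost}.
\item Step IV takes $7$ rounds. Since $4\tau\leq(1+2\delta)N$, it costs at most $(1+2\delta)Nr+O(n^2)$.
\item Step V takes $3$ rounds. It costs $4k+O(n^2)$ for a quantum secret and $2k+O(n^2)$ for a classical one.
\end{itemize}
As $Nr\leq 2k/(1-2\delta)+O(n^2)$, the total for a quantum secret is at most
\[
\Big(4+\frac{8+4\delta}{1-2\delta}\Big)k+O(n^2)\ \leq\ (12+40\delta)\,k+O(n^2),
\]
and for a classical secret the bound is smaller by $2k$. A qudit has $m=O(\log(n+\ell))$ qubits, and $km<\ell+m$. The cost in qubits is therefore at most $(12+40\delta)\ell+O(n^2\log(n+\ell))$.

The last term is $O(n^2\log n)$ when $\ell\leq n^5$. Otherwise it is $O(\ell^{2/5}\log\ell)$, which is at most $\delta\ell+O(1)$. Finally $q=O(n+\ell)$, so all operations take polynomial time. Choosing $\delta=\min(\varepsilon/41,1/4)$, we obtain our main result.

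\begin{thm}\label{thm:main}
Fix $\varepsilon>0$. For all $n=2t+1$ and all $\ell$, one can perfectly transmit $\ell$ qubits over $n$ quantum channels, $t$ of which are corrupt, by sending at most
\[
(12+\varepsilon)\,\ell+O(n^2\log n)
\]
qubits. For $\ell$ classical bits, $(10+\varepsilon)\ell+O(n^2\log n)$ qubits suffice. The protocols have at most $24$ rounds and run in time polynomial in $n$ and $\ell$.
\end{thm}


\section{Lower Bounds for Classical Channels and for Few Rounds}\label{sec:lower}

Theorem~\ref{thm:main} uses two resources that~\cite{SZ} does not: quantum channels and additional rounds. Neither is enough without the other. For classical channels this is the known bound~\cite{SNR,FFGV}, whose proof we recall since it is needed again in the next section.

\begin{remark}\label{rmk:classical}
Take a classical protocol with any number of rounds, a uniform $\ell$-bit secret and a passive Eve. Let $L$ be a set of channels whose complement Eve may own. Then the transcript on $L$ determines the secret. Indeed, if two executions with different secrets agreed on $L$, Eve could show the first to Alice and the second to Bob, and Bob would err with positive probability. Now let $|L|=t+1$ and $i\in L$. The transcript on $L\setminus\{i\}$ is independent of the secret, so the transcript on channel $i$ has entropy at least $\ell$. This holds for every $i$, and the rate is at least $n$.
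\end{remark}

\begin{prop}\label{prop:lower}
Let $n=2t+1$ and let the channels be quantum. A protocol that perfectly transmits $\ell$ qubits in at most three rounds sends at least $n\ell$ qubits. A protocol that perfectly transmits $\ell$ bits in at most two rounds sends at least $n\ell/2$ qubits.
\end{prop}

\begin{proof}
We only use attacks by Pauli operators, so consecutive rounds in the same direction can be merged. A last round from Bob is useless. We may thus assume that Alice sends $X=(X_1,\dots,X_n)$, Bob replies, and Alice sends $Y=(Y_1,\dots,Y_n)$, where some messages may be empty. Fix a channel $i$, and let $a_i$ and $b_i$ be the numbers of qubits in $X_i$ and $Y_i$. Write $X_{-i}$ and $Y_{-i}$ for the registers on the other $2t$ channels. We purify the parties' operations and denote quantum mutual information by $I(\,\cdot:\cdot\,)$. Recall that adding $c$ qubits to one side increases it by at most $2c$.

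Let the quantum secret be maximally entangled with a reference $R$, and consider the execution in which Eve is passive. We use the Knill--Laflamme conditions~\cite{KL} in the following form. If one operation recovers the secret after every Pauli error on any $t$ of $n$ registers, then $R$ is independent of the system formed by any $2t$ of these registers and all the other registers that the operation does not access.

Eve might attack the first round only. The rest of the protocol is then such an operation, acting on $X$ and the parties' memories. Hence $I(R:X_{-i})=0$ and $I(R:X)\leq2a_i$. Bob's memory $K$ after the second round is obtained by processing $X$, so $I(R:K)\leq 2a_i$.

Eve might instead attack the third round only. Bob's decoder is then such an operation, acting on $Y$ and $K$. Let $G$ consist of everything other than $R$, $K$ and $Y$. We get $I(R:Y_{-i}G)=0$, and since the global state is pure,
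\[
2\ell=I(R:KY_i)\leq I(R:K)+2b_i\leq 2a_i+2b_i .
\]
Summing over $i$ proves the first claim.

For the second claim, $X$ is empty. Let $\ket{\psi_s}$ be the state of $KYG$ in the passive execution with secret $s$. For $s\neq s'$, Bob distinguishes $\ket{\psi_s}$ from $\ket{\psi_{s'}}$ with certainty without access to $G$, even if each state has suffered its own Pauli error on $t$ channels. Therefore $\langle\psi_s\rvert O\ket{\psi_{s'}}=0$ for every operator $O$ on $Y_{-i}G$. This means that the two reduced states on $KY_i$ have orthogonal supports. If $R$ is a classical copy of a uniform secret, it follows that $\ell=I(R:KY_i)\leq I(R:K)+2b_i=2b_i$.
\end{proof}


\section{Generalization to a Single Honest Channel}\label{sec:single}

Protocol~\ref{prot:test} needs an honest majority only to build its trusted channel, and it needs $q$ only to be at least $2r$. Suppose now that a trusted channel is given in addition to $n\geq2$ ordinary ones, and that Eve may own up to $n-1$ of the latter. The question is how little can be sent on the trusted channel.

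Classically nothing can be saved. Apply Remark~\ref{rmk:classical} to the set $L$ made of the trusted channel and one ordinary channel. The transcript on $L$ determines the secret, while the transcript on the ordinary channel is independent of it. The trusted channel must therefore carry $\ell$ bits. With quantum channels the dependence on $\ell$ becomes logarithmic.

\begin{framed}
\begin{protocol}\label{prot:single}
The secret consists of $\ell\geq2$ qubits. Let $q=2^m$ be the least power of two that is at least $2\ell$, and let $r=\lceil\ell/m\rceil$.
\begin{itemize}
\item[I.] Bob sends half of a clean block of $r$ pairs over each ordinary channel.
\item[II.] For $j=1,\dots,n$ in turn, all blocks are tested with helper $j$. Alice selects a block that was accepted every time and names it on the trusted channel.
\item[III.] Alice teleports the secret using this block, and sends the resulting string of $2r$ symbols over every ordinary channel.
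\item[IV.] For every two distinct strings that he received, Bob asks for a position where they differ, and Alice replies with the true symbol. This exchange uses the trusted channel. Bob completes the teleportation with a received string that matches all the replies.
\end{itemize}
\end{protocol}
\end{framed}

\begin{prop}\label{prop:single}
If at least one ordinary channel is honest, Protocol~\ref{prot:single} perfectly transmits $\ell$ qubits. It sends $O(n^2\ell)$ qubits on the ordinary channels and $O(n^2\log\ell)$ on the trusted one.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:test}(a), a block with an honest carrier passes all its tests, so Alice has a block to select. The selected block has passed a test with an honest helper. It was clean after that test by (b), and has stayed clean by (a). The true string reaches Bob on an honest channel, and every other string he received contradicts one of the replies. The teleportation is thus exact. There are $n^2$ tests and fewer than $n^2$ queries, so the costs follow from Remark~\ref{rmk:testcost}.
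\end{proof}


\section{Concluding Remarks}\label{sec:conclusion}

For $n=2t+1$, the linear lower bound on the rate of PSMT is specific to classical channels. Over quantum channels the syndrome approach of~\cite{SZ}, combined with an exact test, gives constant rate with no loss of privacy or reliability.

We have not determined the best constant. For quantum secrets it is at least $n/(t+1)$, which is close to $2$: Eve can measure everything on the $t$ busiest channels, and the others must then carry all the entanglement. Nor have we tried to minimize the number of rounds. For quantum secrets, the least number that allows constant rate lies between $4$ and $24$. Finally, the optimal two-round rate for quantum secrets is open, since Protocol~\ref{prot:first} gives $O(n^2)$ and Proposition~\ref{prop:lower} gives only $n$.


\end{document}
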